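# Minimax Error in Computing Sensitivities for Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the sensitivity of a distortion risk measure can be computed from $n$ simulation runs. In our models the output density obeys a lower bound, and the generalized likelihood ratio (GLR) weights obey bounds on their $p$th moments, $2\le p\le\infty$. These bounds are known and may vary in the tails. For every distortion function that is continuous at 0 and 1 and meets an integrability condition, we find the minimax error up to a constant factor when the failure probability is at most $1/n$. If the distortion is constant near 0 and 1, the result also holds at a fixed confidence level, and the error is the $L^{p/(p-1)}$ modulus of continuity of the distortion at $n^{-1/2}$. One modified GLR estimator attains the bound for all distortions and all $p$. No algorithm making $n$ queries has a smaller order of error, even if it chooses its inputs adaptively and integrates one of them out exactly. We also find the minimax error of methods that perturb only the parameter. For value-at-risk with $p>2$, it is larger by a power of $n$.

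*Key words:* sensitivity analysis; distortion risk measure; generalized likelihood ratio; minimax lower bound; modulus of continuity

## 1. Introduction

Simulation offers several ways to estimate a derivative: finite differences (FD), infinitesimal perturbation analysis (IPA), the likelihood ratio (LR) method, conditional Monte Carlo, and the generalized likelihood ratio (GLR) method of Peng et al. (2018). For an expectation, any unbiased estimator with finite variance converges at the canonical rate $n^{-1/2}$. For a risk measure, the known rates depend on both the measure and the method.

A distortion risk measure of a nonnegative output $Z$ with distribution function $F(\cdot;\theta)$ is

$$\vartheta(\theta)=\int_0^\infty w(1-F(z;\theta))\,dz=\int_{(0,1)}F^{-1}(u;\theta)\,\mu(du).\tag{1}$$

Here $w$ is nondecreasing and left-continuous, $w(0)=w(0+)=0$, $w(1)=1$, and $\mu((0,u])=1-w(1-u)$; see Dhaene et al. (2012). The second form also covers outputs of either sign. Value-at-risk (VaR) corresponds to a point mass $\mu$, and conditional value-at-risk (CVaR) to a uniform law on $(\alpha,1)$. Let $f$ and $Q$ be the density and quantile function of $Z$ at $\theta=0$. The sensitivity is

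$$\psi=\int M(u)\,\mu(du),\qquad M(u)=-\frac{\partial_\theta F(Q(u);0)}{f(Q(u))},\tag{2}$$

which equals $\vartheta'(0)$ whenever (1) can be differentiated under the integral. With each run, the GLR method supplies a *parameter weight* $A$ and a *density weight* $B$ such that

$$E[A\mathbf 1\{Z\le z\}]=\partial_\theta F(z;0),\qquad E[B\mathbf 1\{Z\le z\}]=f(z);\tag{3}$$

see Peng et al. (2020). Glynn et al. (2021) substituted sample averages of (3) into (2). They proved a central limit theorem for a fixed smooth model after truncating both tails, and left the untruncated problem open.

We ask for the smallest error that any method can achieve for a given $w$. We answer this over a class of continuous-output models defined by $p$th-moment bounds on $A$ and $B$ and a lower bound on $f$. Let $1/p+1/q=1$. If $w$ is constant near 0 and 1, the minimax error at a fixed confidence level has the order

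$$\|w(\cdot+n^{-1/2})-w(\cdot)\|_{L^q},\tag{4}$$

however irregular $w$ is. The reason is that the weights reveal the quantile sensitivity as a function of $z$ to within $n^{-1/2}$, while the probability level attached to $z$ stays uncertain by the same amount. Expression (4) is the cost of that uncertainty.

A second formula gives the minimax error when the algorithm may perturb $\theta$ but cannot use $B$ or inspect the random inputs. This setting covers FD, IPA and LR, alone or combined. For distortions that are constant near 0 and 1, the two formulas compare as follows.

| | With the density weight | Parameter perturbation only |
|---|---|---|
| Error for VaR | $n^{-1/(2q)}$ | $n^{-1/(q+2)}$ |
| VaR, $p=\infty$ | $n^{-1/2}$ | $n^{-1/3}$ |
| VaR, $p=2$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Canonical rate if and only if | $p=\infty$ or $\mu$ has a density in $L^q$ | $\mu$ has a density in $L^2$ |

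Both formulas extend to untruncated distortions under an integrability condition. The bounds then match, with constants that do not depend on $w$, when the failure probability is at most $1/n$. At a fixed confidence level they match in the power-law and Prelec examples of Section 5, apart from critical exponents. In general they may differ there by a factor of order $\sqrt{\log n}$, a gap that we do not close.

Earlier work analyzes particular estimators. For VaR, Hong (2009) gave a batched IPA estimator, Liu and Hong (2009) a kernel estimator, and Fu et al. (2009) a conditional Monte Carlo estimator with the canonical rate. Hong and Liu (2009) treated CVaR, and Cao and Wan (2017) treated continuous distortions. Lei et al. (2022) constructed confidence regions by batching and sectioning. Jiang et al. (2025) obtained rates for stochastic approximation with a discretized distortion. Cao et al. (2026) estimate the gradient for piecewise polynomial distortions by FD, at rates arbitrarily close to $n^{-1/3}$. Lam et al. (2020) proved minimax lower bounds for estimating a gradient from noisy function values. We know of no earlier lower bound that covers arbitrary distortions or the information in (3).

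Several of our tools come from statistics and approximation theory. Describing a minimax error by a modulus between two hard models is due to Donoho and Liu (1991), whose duality for linear functionals underlies Section 2.3. The last assertion of Lemma 1 is a form of the classical equivalence between $K$-functionals and moduli of continuity (DeVore and Lorentz 1993). We select truncation levels by the method of Lepski (1990), much as Devroye et al. (2016) do for means.

We take $\theta$ to be scalar, since gradients can be treated by coordinates. Section 2 develops the estimators and the lower bounds. Section 3 specializes them to classes of distortions. Section 4 treats confidence intervals, and Section 5 gives applications.

## 2. The General Theory

### 2.1. Models, Algorithms and Moduli

A *model* is a simulator $Z(\theta)=g(\Upsilon,\sigma;\theta)$, defined for $\theta$ near 0, with mean-zero weights $A(\Upsilon,\sigma)$ and $B(\Upsilon,\sigma)$ that satisfy (3). The input $\Upsilon$ is standard normal. The *seed* $\sigma$ is an independent uniform variable that encodes all other inputs, and the dependence on it need only be measurable. We assume that $Z=Z(0)$ has a density that is positive on an open interval and zero elsewhere, and we put $U=F(Z;0)$.

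Divide $(0,1)$ into *bands*: the intervals $(2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$, with the point $1/2$ assigned to the lower band. A band $I$ has length $|I|$, left endpoint $u_I$, and local coordinate $y=(u-u_I)/|I|$. Its *window* is the set $-1/2\le y\le3/2$.

The sizes of the weights are described by two smooth positive *envelopes* $a$ and $b$ on $(0,1)$. We assume that for some $\Lambda\ge1$ and $0\le\lambda<1/2$, each $s\in\{a,b\}$ satisfies $|u(1-u)s'(u)|\le\Lambda s(u)$ and

$$\max\left\{\frac{s(u)}{s(v)},\frac{s(1-u)}{s(1-v)}\right\}\le\Lambda(v/u)^\lambda,\qquad 0<u\le v\le 1/2.$$

Write $a_I=a(u_I)$, $b_I=b(u_I)$ and $\ell_I=a_I/b_I$. Fix $L\ge1$. For $p\in[2,\infty]$, let $\mathcal P_p$ be the class of models that satisfy the following on every band, with essential suprema when $p=\infty$:

(C.1) $E[|A|^p\mid U\in I]^{1/p}\le La_I$ and $E[|B|^p\mid U\in I]^{1/p}\le Lb_I$.

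(C.2) $f(Q(u))\ge|I|b_I/L$ for $u\in I$.

Of the distortion we require only that

$$\sum_I\ell_I\,\mu(I)<\infty,\tag{5}$$

which makes (2) converge throughout the class. In this section, constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\Lambda,\lambda,L$. They do not depend on $w$, $p$, $n$ or the failure probability $\beta\in(0,1/8]$.

We consider four kinds of information.

- *GLR data:* $n$ independent copies of $(Z,A,B)$.
- *Full access:* $n$ adaptively chosen seeds $\sigma$, each revealing the entire functions $g(\cdot,\sigma;\cdot)$, $A(\cdot,\sigma)$ and $B(\cdot,\sigma)$.
- *LR data:* $n$ independent copies of $(Z,A)$.
- *Parameter access:* $n$ independent runs with hidden inputs, each revealing $A$ and the entire path $\theta\mapsto Z(\theta)$.

Full access can generate GLR data, and it also permits importance sampling and exact integration over $\Upsilon$. Parameter access contains LR data, FD with common random numbers, and pathwise derivatives of all orders. The *minimax error* is the infimum of those $t$ for which some algorithm has $P(|\hat\psi-\psi|>t)\le\beta$ in every model of $\mathcal P_p$.

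Let $\nu_I$ be the restriction of $\mu$ to $I$, viewed as a measure on $[0,1]$ in the local coordinate. For $r\in\{p,2\}$, define

$$K_{I,r}(\delta)=\sup\left\{\int\zeta\,d\nu_I:\ \|\zeta'\|_{L^p[0,1]}\le1,\ \|\zeta\|_{L^r[0,1]}\le\delta\right\},$$

where $\zeta$ is absolutely continuous. Then put

$$\Omega_r(\varepsilon)=\sup\left\{\sum_I\ell_IK_{I,r}(\delta_I):\ 0\le\delta_I\le1,\ \sum_I|I|\delta_I^2\le\varepsilon^2\right\},$$

$$S_r(n)=\sum_I\ell_IK_{I,r}\big(\min\{1,(n|I|)^{-1/2}\}\big).$$

The index $r=p$ will apply when $B$ is available, and $r=2$ when it is not. Let $N$ be the number of bands with $\mu(I)>0$ and $|I|\ge1/n$, so that $N\le2\log_2n$. Finally, let $\omega_I(\delta)$ be the $L^q(\mathbb R)$ norm of $y\mapsto\nu_I((y-\delta,y])$. Note that $\omega_I(c\delta)\le\lceil c\rceil\omega_I(\delta)$.

**Lemma 1** *For $c\ge1$, we have $K_{I,r}(c\delta)\le cK_{I,r}(\delta)$ and $\Omega_r(c\varepsilon)\le c\,\Omega_r(\varepsilon)$. For $0<\delta\le1$,*

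$$\delta\mu(I)\le K_{I,p}(\delta)\le K_{I,2}(\delta)\le2\mu(I),\qquad\tfrac12\omega_I(\delta)\le K_{I,p}(\delta)\le4\omega_I(\delta).$$

*Proof.* The scaling bounds follow on dividing $\zeta$, or the $\delta_I$, by $c$. The first chain holds because $\zeta\equiv\delta$ is feasible, $\|\zeta\|_2\le\|\zeta\|_p$, and feasible functions are bounded by 2.

If $\|h\|_{L^p(\mathbb R)}\le1$, then $\zeta(y)=\frac12\int_y^{y+\delta}h$ is feasible for $K_{I,p}(\delta)$, and $\int\zeta\,d\nu_I=\frac12\int h(t)\nu_I((t-\delta,t])\,dt$. Maximizing over $h$ gives the lower bound. Conversely, for every feasible $\zeta$,

$$|\zeta(y)|\le\int_{[0,1]\cap[y-\delta,y+\delta]}\big(|\zeta|/\delta+|\zeta'|\big).$$

Integrating against $\nu_I$ and applying Hölder's inequality gives the upper bound. □

### 2.2. Estimation with the Density Weight

We describe the estimator for the bands $I_j=(2^{-j-1},2^{-j}]$, using the subscript $j$ for $I_j$. Since the weights have mean zero, the upper bands are handled by applying the same construction to $(-Z,A,-B)$ and changing the sign of the result.

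Let $X$ stand for one of $1,A,B$, with $s_j$ equal to $1,a_j,b_j$, respectively. Put $G_X(u)=E[X\mathbf 1\{U\le u\}]$, so that $M=-G_A/G_B$. Let $x_j=\frac52|I_j|$ be the right end of the window. Summing (C.1) over bands gives a geometric series, because $\lambda<1/2$, and yields

$$E\big[X^2(x_j/U)^{1/2-\lambda}\mathbf 1\{U\le x_j\}\big]\lesssim|I_j|s_j^2.\tag{6}$$

Hence $|G_X|\lesssim|I_j|s_j$ on the window, where also $G_B\gtrsim|I_j|b_j$ by (C.2). Moreover $G_X'(u)=E[X\mid U=u]$. Writing $M_j$ for $M$ in the local coordinate, the quotient rule gives

$$\|M_j\|_\infty+\|M_j'\|_p\le C_0\ell_j\quad\text{on }[-1/2,3/2].\tag{7}$$

Let $m$ be the power of two in $(n/16,n/8]$. We use a Poisson number of runs with mean $m$. If this number exceeds $n$, which has probability at most $(e/8)^n\le e^{-n}$, we return 0. The analysis below refers to the unrestricted Poisson sample.

Put $m_j=m|I_j|$. The *levels* of band $j$ are the integers $k=1,2,4,\ldots$ with $k\le c_*m_j$, where $c_*\le1$ is fixed below. A band is *active* if it has a level. For each level, set $\delta_{jk}=(k/m_j)^{1/2}$ and

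$$\hat G_X^{jk}(u)=\frac1m\sum_lX_l\,\mathbf 1\{|X_l|\le s_j/\delta_{jk},\ U_l\le u\},$$

where $l$ indexes the runs. The $U_l$ are unobserved. However, the value at the $i$th order statistic $U_{(i)}$ is a sum over the $i$ runs with the smallest outputs, and so can be computed.

Call level $k$ *good* for band $j$ if, for all three choices of $X$,

$$\sup_{u\le x_j}|\hat G_X^{jk}(u)-E\hat G_X^{jk}(u)|\le C_1|I_j|s_j\delta_{jk}.\tag{8}$$

Let $k_j\ge1$ be the least power of two such that all levels $k\ge k_j$ are good. Different bands use overlapping data. The next lemma shows that their failures nevertheless add up as if they were independent.

**Lemma 2** *The constant $C_1\ge1$ can be chosen, independently of $c_*$, so that for every set $\mathcal J$ of active bands,*

$$E\exp\Big(\tfrac16\sum_{j\in\mathcal J}k_j\Big)\le e^{2|\mathcal J|}.$$

*Proof.* Fix $X$. A *pattern* consists of a subset of $\mathcal J$ and, for each $j$ in it, a level $t_j$ and a sign. Given a pattern, write $\delta_j=\delta_{jt_j}$ and, with the chosen signs,

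$$h_j(u,x)=\pm(\delta_jx/s_j)\,\mathbf 1\{|x|\le s_j/\delta_j,\ u\le x_j\}.$$

Then $|h_j|\le1$. Let $Y_j(u)$ be the centered sum of $h_j(U_l,X_l)$ over the runs with $U_l\le u$. Inequality (8) fails with the chosen sign exactly when $Y_j$ exceeds $C_1t_j$ somewhere. Let $\tau_j$ be the infimum of such times, or 1 if there is none.

Put $c=(1/2-\lambda)\log2$ and $\Phi(x)=e^x-1-x$. The function $h=c\sum_jh_j\mathbf 1\{u\le\tau_j\}$ is bounded and predictable when $u$ is regarded as time. The exponential martingale of a marked Poisson process (Brémaud 1981) gives

$$E\exp\Big(c\sum_jY_j(\tau_j)-m\int\Phi(h)\,dP\Big)\le1,\tag{9}$$

where $P$ is the law of $(U,X)$.

For $u\le x_{j'}$, at most $d_{j'}=1+\log_2(x_{j'}/u)$ of the functions $h_i$ with $i\ge j'$ are nonzero. Expand a power of the sum and single out the two smallest indices in each product. For $v\ge2$, this gives

$$\Big(\sum_j|h_j|\Big)^v\le v(v-1)\sum_{j\le j'}|h_jh_{j'}|\,d_{j'}^{\,v-2}.$$

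Therefore $\Phi(h)\le c^2\sum_{j\le j'}|h_jh_{j'}|e^{cd_{j'}}$. By (6) and the envelope condition,

$$m\int\Phi(h)\,dP\lesssim m\sum_{j\le j'}\delta_j\delta_{j'}|I_{j'}|\frac{s_{j'}}{s_j}\lesssim\sum_{j\le j'}\sqrt{t_jt_{j'}}\;2^{-(1/2-\lambda)(j'-j)}\lesssim\sum_jt_j.$$

For large $C_1$, (9) now shows that all the failures in the pattern occur together with probability at most $\exp(-3\sum_jt_j)$.

Let $k_j^X$ be the largest level at which (8) fails for $X$, or 0 if there is none. Summing over patterns,

$$E\exp\Big(\sum_{j\in\mathcal J}k_j^X\Big)\le\Big(1+2\sum_{t\ge1}e^{-2t}\Big)^{|\mathcal J|}\le e^{|\mathcal J|}.$$

Since $k_j\le1+2\sum_Xk_j^X$, Hölder's inequality completes the proof. □

Suppose that level $k$ is good, and write $\delta=\delta_{jk}$. By (6), the bias caused by truncating $X$ is $\lesssim|I_j|s_j\delta$. Hence

$$\sup_{u\le x_j}|\hat G_X^{jk}(u)-G_X(u)|\le C_2|I_j|s_j\delta.\tag{10}$$

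We fix $c_*$ so small that every level has $C_1\delta\le1/4$ and $4C_2|I_j|b_j\delta\le G_B$ on the window. Then (8), with $X=1$, shows that for $u\in I_j$,

$$|i-mu|\le C_1m_j\delta\quad\Longrightarrow\quad U_{(i)}\text{ exists and }|U_{(i)}-u|\le2C_1|I_j|\delta.\tag{11}$$

This applies to $i=\lceil mu\rceil$ and to $i=\lceil mu\rceil-1$, because $m_j\delta\ge1$.

We combine the levels by the following *selection rule*. Given one interval for each level, intersect them from the largest level downward, stop before the intersection becomes empty, and return its midpoint. If all intervals at levels $k\ge k_0$ contain a common target, then the result lies in the interval at level $k_0$.

For $u$ in an active band $I_j$ and $X\in\{A,B\}$, apply this rule to the intervals

$$\hat G_X^{jk}(U_{(\lceil mu\rceil)})\pm C_2|I_j|s_j\delta_{jk},$$

and call the result $\Gamma_X(u)$. Let $\hat M(u)$ be $-\Gamma_A(u)/\Gamma_B(u)$, clipped to $[-C_0\ell_j,C_0\ell_j]$. Put $\hat M=0$ on inactive bands and wherever it is undefined. The estimator is

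$$\hat\psi_n=\int\hat M(u)\,\mu(du).$$

This is the ratio estimator of Glynn et al. (2021) with truncated weights and a clipped ratio. The function $\hat M$ uses the envelopes and $L$, but not $w$, $p$ or $\beta$. It is a step function, so $\hat\psi_n$ requires $O(n\log n)$ operations and $O(n)$ values of $w$, with no quadrature error.

**Theorem 1** *Assume (5). For every $p\in[2,\infty]$ and every model in $\mathcal P_p$, with probability at least $1-\beta$,*

$$|\hat\psi_n-\psi|\lesssim\Omega_p\left(\sqrt{\frac{N+\log(1/\beta)}n}\right).$$

*Moreover, $(E|\hat\psi_n-\psi|^2)^{1/2}\lesssim S_p(n)$.*

*Proof.* For a level $k$ and $y\in[0,1]$, define

$$D_{jk}(y)=\ell_j\delta_{jk}+\int_{|t-y|\le2C_1\delta_{jk}}|M_j'(t)|\,dt.\tag{12}$$

Suppose first that $k_j$ is a level. By (10) and the selection rule, $\Gamma_X(u)$ is within $2C_2|I_j|s_j\delta_{jk_j}$ of $G_X(U_{(i)})$, where $i=\lceil mu\rceil$. The choice of $c_*$ keeps the denominator above $G_B(U_{(i)})/2$. Thus $|\hat M(u)-M(U_{(i)})|\lesssim\ell_j\delta_{jk_j}$, and (11) gives $|\hat M(u)-M(u)|\lesssim D_{jk_j}(y)$.

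Put $\delta_j=\min\{1,(k_j/m_j)^{1/2}\}$. By Fubini's theorem, Hölder's inequality, (7) and Lemma 1,

$$\int_{I_j}|\hat M-M|\,d\mu\lesssim\ell_j\delta_j\mu(I_j)+\ell_j\,\omega_j(4C_1\delta_j)\lesssim\ell_jK_{j,p}(\delta_j).\tag{13}$$

If $k_j$ is not a level, then $\delta_j\gtrsim1$, and the final bound in (13) follows from clipping. It also holds on inactive bands if we set $\delta_j=1$ there. Those bands have total length $\lesssim1/n$.

Let $\mathcal J$ be the set of active bands with positive mass, so that $|\mathcal J|\le N$. The sum of the bounds (13) is $\lesssim\Omega_p(\hat\varepsilon)$, where

$$\hat\varepsilon^2=\sum_{\mu(I_j)>0}|I_j|\delta_j^2\lesssim\frac1n\Big(1+\sum_{j\in\mathcal J}k_j\Big).$$

By Lemma 2, $\sum_{\mathcal J}k_j\le12N+6\log(8/\beta)$ except with probability $\beta/8$. The upper bands are treated in the same way. This proves the first claim if $e^{-n}\le\beta/2$. Otherwise $\log(1/\beta)\gtrsim n$, and the claim follows from the sure bound $|\hat\psi_n-\psi|\lesssim\sum_I\ell_I\mu(I)\le\Omega_p(1)$.

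For the second claim, Lemma 2 with one band gives $Ek_j\lesssim1$. Lemma 1 gives $K_{j,p}(\delta_j)\le\sqrt{k_j}\,K_{j,p}(m_j^{-1/2})$ on active bands. Now sum (13) by Minkowski's inequality. The event of too many runs adds at most a constant times $e^{-n/2}\sum_I\ell_I\mu(I)\lesssim S_p(n)$. □

This proof uses $p$ only through (7). Second moments of the weights therefore suffice whenever (7) is known directly.

### 2.3. Estimation without the Density Weight

When $B$ is unobserved, we replace $1/f$ by spacings of the order statistics. For a smooth distortion, this is what the first estimator of Glynn et al. (2021) does. For a general distortion, we first approximate $\mu$ on each band by a square-integrable function.

**Theorem 2** *Assume (5), and let $p\in[2,\infty]$. There is an estimator that uses only LR data and satisfies both bounds of Theorem 1 on $\mathcal P_p$, with $\Omega_2$ and $S_2$ in place of $\Omega_p$ and $S_p$.*

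*Proof.* Fix an active band $j$ of positive mass and a level $k$. Write $\delta=\delta_{jk}$ and $K=K_{j,2}(\delta)$.

The functional $(\zeta',\zeta/\delta)\mapsto\int\zeta\,d\nu_j$ has norm $K$ on a subspace of $L^p\oplus L^2$ with the maximum norm. Extend it by the Hahn–Banach theorem and represent its second component by a function. This gives $J$ with $\|J\|_2\le K/\delta$ and $|\int\zeta\,d\nu_j-\int J\zeta|\le K\|\zeta'\|_p$. Setting $J$ to zero where $|J|>K/\delta^2$ changes it by at most $K$ in $L^1$. We may therefore assume that

$$\|J\|_2\le K/\delta,\qquad\|J\|_\infty\le K/\delta^2,\qquad\Big|\int M_j\,d\nu_j-\int_0^1JM_j\Big|\le C_0\ell_jK.\tag{14}$$

The function $J$ does not depend on the model.

For $u\in I_j$ with local coordinate $y$, let $i(y)=\lceil mu\rceil$. With $i=i(y)$, define

$$\tilde M(y)=-m\,(Z_{(i)}-Z_{(i-1)})\,\hat G_A^{jk}(U_{(i-1)}),\qquad\tilde\psi_{jk}=\int_0^1J(y)\tilde M(y)\,dy.$$

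Extend the Poisson process of the $U_l$ to $(0,\infty)$ for the analysis. The variables $E_i=m(U_{(i)}-U_{(i-1)})$ are then independent standard exponentials. Since $Q'=1/G_B$, the mean value theorem gives

$$\tilde M(y)=-E_i\,\hat G_A^{jk}(V)/G_B(V)\quad\text{for some }V\in(U_{(i-1)},U_{(i)}).$$

If level $k$ is good, then (10) and (11) imply $|\tilde M(y)-E_iM_j(y)|\lesssim E_iD_{jk}(y)$. By (7) and $p\ge2$, we have $\|D_{jk}\|_\infty\lesssim\ell_j$ and $\|D_{jk}\|_2\lesssim\ell_j\delta$. Hence $\int|J|D_{jk}\lesssim\ell_jK$, and

$$\Big|\tilde\psi_{jk}-\int M_j\,d\nu_j\Big|\lesssim\ell_jK+\Big|\int JM_j\,(E_{i(y)}-1)\,dy\Big|+\Big|\int|J|D_{jk}\,(E_{i(y)}-1)\,dy\Big|.\tag{15}$$

Each of the last two integrals has the form $\sum_ic_i(E_i-1)$ with deterministic coefficients. Each rank occupies a $y$-interval of length $1/m_j$, so (14) gives $\|c\|_2\lesssim\ell_jK/\sqrt k$ and $\|c\|_\infty\lesssim\ell_jK/k$. Bernstein's inequality (Vershynin 2018, Theorem 2.8.2) bounds such a sum by $C(\sqrt t\,\|c\|_2+t\|c\|_\infty)$ except with probability $2e^{-t}$. Thus both integrals are at most $C_3\ell_jK$ except with probability $e^{-3k}$.

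Let $k_j'$ be the largest level at which this last bound fails, or 0 if there is none. Distinct lower bands use disjoint ranks, so the $k_j'$ are independent, and $Ee^{k_j'}\le e$.

Apply the selection rule to the intervals $\tilde\psi_{jk}\pm C\ell_jK_{j,2}(\delta_{jk})$, with $C$ determined by (15) and $C_3$. Clip the result to $\pm C_0\ell_j\mu(I_j)$, and use 0 on inactive bands and for undefined quantities. The error on an active band is then $\lesssim\ell_jK_{j,2}(\delta_j)$, where $\delta_j^2=\min\{1,(k_j+2k_j')/m_j\}$. Summing over bands as in the proof of Theorem 1 gives both bounds. □

### 2.4. Lower Bounds

**Theorem 3** *Assume (5), and let $L\ge L_0$, where $L_0$ depends only on $\Lambda$ and $\lambda$. Put $\varepsilon^2=\log(1/\beta)/n$. The minimax error over $\mathcal P_p$ is $\gtrsim\Omega_p(\varepsilon)$ under full access, and $\gtrsim\Omega_2(\varepsilon)$ under parameter access.*

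*Proof.* We construct two models with distant sensitivities that no algorithm can reliably distinguish.

*Step 1: A family of simulators.* Let $\kappa(u)=u(1-u)b(u)$, and let $Q_0'=1/\kappa$. A *component* is a smooth, bounded, positive function $\pi(u;\theta)$ on $(0,1)$ whose integral does not depend on $\theta$. Take finitely many components of total integral one. The seed selects a component with probability equal to its integral. The input $\Upsilon$ then generates, by inversion, a point $V$ with density proportional to that component. Set

$$Z=Q_0(V),\qquad A=\partial_\theta\log\pi(V;0),\qquad B=\kappa'(V)+\kappa(V)\,\partial_u\log\pi(V;0).\tag{16}$$

These weights are the derivatives in $\theta$ and $z$ of the conditional log-density of $Z$. They coincide with the GLR weights in Section 3 of Glynn et al. (2021). Below, components vary with $\theta$ only on compact sets, and $\kappa$ vanishes at 0 and 1. Hence the weights have mean zero and satisfy (3).

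Suppose the components add up to $H'-\theta(\kappa\varphi)'$, where $H$ is a distribution function and $\varphi$ has compact support. Then $F(Q_0(u);\theta)=H(u)-\theta\kappa(u)\varphi(u)$, so

$$M=(\varphi/H')\circ H^{-1}.\tag{17}$$

*Step 2: The two models.* Let $r=p$ for full access and $r=2$ for parameter access. Bands that are at least three positions apart have disjoint windows. Given a small constant $c\le1/2$, Lemma 1 therefore provides finitely many bands with disjoint windows, and numbers $\delta_I\in(0,c]$, such that

$$\sum_I|I|\delta_I^2\le c^2\varepsilon^2,\qquad\sum_I\ell_IK_{I,r}(\delta_I)\ge\tfrac c4\,\Omega_r(\varepsilon).\tag{18}$$

For these bands, let

$$\chi_I(u)=c_0\big/\cosh\big(2(\operatorname{logit}u-\operatorname{logit}u_I)\big),$$

with an absolute constant $c_0$ such that $\sum_I\chi_I\le1/2$. Then $\int\chi_I\lesssim|I|$ and $u(1-u)|\chi_I'|\le2\chi_I$. Also $\chi_I\gtrsim1$ on the window of $I$.

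Model 0 has a static component $\pi_0=1-\sum_I\chi_I$ and, for each chosen band, the two components

$$\pi_I^\pm=\tfrac12\big[\chi_I\pm\eta_I-\theta\,\ell_I(\kappa\varphi_I^\pm)'\big].$$

Here $\eta_I$ and $\varphi_I^\pm$ are smooth and supported in the window, with $\int\eta_I=0$ and $|\eta_I|\le\chi_I/2$. The components are positive for $\theta$ near 0.

We now specify these functions, and the change that produces Model 1, one window at a time. We work in the local coordinate and write $\delta=\delta_I$. Let $\nu\ge\nu_I$ be the restriction of $\mu$ to the window, and put $W=[-1/4,5/4]$. Fix a smooth $\rho\ge0$ that equals 1 on $W$ and is supported in $(-1/2,3/2)$, and a smooth probability density $\rho_0$ supported in $(0,1)$. Let $\ell_I\Delta$ be the window's contribution to the difference $\psi_1-\psi_0$ of the two sensitivities. There are three constructions.

(i) *Changing the speed.* Take $\eta_I=0$ and $\varphi_I^\pm=\pm\rho$. In Model 1, multiply $\pi_I^\pm$ by $1\pm\delta$. By (17), $M/\ell_I$ changes from 0 to $\delta\rho$. Thus

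$$\Delta\ge\delta\,\nu(W).$$

(ii) *Shifting the probability levels.* Take $\eta_I=-c_1\rho'$ with a small constant $c_1\le1/8$, and put $h=c_1\delta$. Choose a smooth $\zeta\ge0$ supported in $(0,9/8)$ with

$$\|\zeta\|_p\le1,\qquad\int\zeta(y)\,\nu_I((y-h,y])\,dy\ge\tfrac12\omega_I(h).$$

Let $\varphi_I^+=\varphi_I^-=\varphi$ be the compactly supported primitive of $\zeta-(\int\zeta)\rho_0$. In Model 1, multiply $\pi_I^\pm$ by $1\pm\delta$. Then $H(y)$ changes from $y$ to $y-h\rho(y)$, which is a translation on $W$. By (17), $M/\ell_I$ changes from $\varphi(y)$ to $\varphi(y+h)$. Thus

$$\Delta\ge\tfrac12\omega_I(c_1\delta)-C\delta\,\nu(W).$$

(iii) *Changing the static density.* Take $\eta_I=0$ and $\varphi_I^\pm=\rho$. Start from a near-maximizer for $K_{I,2}(\delta)$. Take its absolute value, reflect it at 0 and 1, cut it off, and mollify it. This gives a smooth $\zeta\ge0$ supported in $W$ with

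$$\|\zeta\|_\infty+\|\zeta'\|_p\lesssim1,\qquad\|\zeta\|_2\lesssim\delta,\qquad\int\zeta\,d\nu_I\ge\tfrac12K_{I,2}(\delta).$$

Put $\xi=c_2(\zeta-(\int\zeta)\rho_0)$, with $c_2$ so small that $|\xi|\le1/5$. Define $H^{-1}(y)=y+\int_{-\infty}^y\xi$. Then

$$|H'-1|\le1/4,\qquad\|H'-1\|_2\lesssim\delta,\qquad\|H''\|_p\lesssim1.$$

In Model 1, add $H'-1$ to $\pi_0$. Since $H$ maps $W$ onto itself and fixes all other points, $M/\ell_I$ changes from $\rho$ to $\rho+\xi$. Thus

$$\Delta\ge\tfrac{c_2}2K_{I,2}(\delta)-C\delta\,\nu(W).$$

For full access, use whichever of (i) and (ii) gives the larger $\Delta$. For parameter access, use the better of (i) and (iii). In either case, Lemma 1 gives $\Delta\gtrsim K_{I,r}(\delta)$. By (18),

$$\psi_1-\psi_0\gtrsim c\,\Omega_r(\varepsilon).$$

*Step 3: Membership in $\mathcal P_p$.* In both models, $H$ maps each chosen window onto itself, fixes all other points, and has $1/2\le H'\le2$. Since $U=H(V)$, each band of $U$ corresponds to a bounded number of neighboring bands of $V$. The density of $Z$ at $Q_0(u)$ is $H'(u)\kappa(u)$, which gives (C.2).

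On the components $\pi_I^\pm$, (16) gives $|A|\lesssim a_I(|\varphi_I^\pm|+|(\varphi_I^\pm)'|)$ and $|B|\lesssim b(V)$. On the static component, $A=0$ and $|B|\lesssim b(V)(1+|H''|)$. The derivatives here are in local coordinates, and the implied constants do not involve $L$. So (C.1) holds for $L\ge L_0$. We enlarge $L_0$ so that membership persists when the component probabilities change by factors close to 1.

*Step 4: Testing.* We use the Bretagnolle–Huber inequality (Tsybakov 2009, Theorem 2.2). It states that the two error probabilities of any test between $P_0^n$ and $P_1^n$ add to at least $\frac12\exp(-n\,\mathrm{KL}(P_1\|P_0))$.

Under parameter access, an observation is a function of the component label and of $V$ at $\theta=0$. This function is the same in both models, because the only component that changes shape does not depend on $\theta$. For the laws of this pair,

$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\lesssim\sum_I|I|\delta_I^2\le c^2\varepsilon^2.\tag{19}$$

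Choose $c$ so that $n\,\mathrm{KL}\le\frac14\log(1/\beta)$. The error probabilities then add to at least $\frac12\beta^{1/4}>2\beta$. Hence the minimax error is at least $(\psi_1-\psi_0)/2$.

Under full access, only (i) and (ii) are used. The normalized components are therefore the same in both models, and a query reveals only a label. The label distributions $P_0,P_1$ satisfy (19).

To allow adaptive queries, divide the seed interval into $T$ equal cells and label the cells independently according to $P_v$, $v\in\{0,1\}$. Any algorithm then sees at most $n$ independent labels. As $T\to\infty$, the label frequencies converge to $P_v$. With probability tending to one, the realized simulator lies in $\mathcal P_p$. Its sensitivity converges to $\psi_v$, since (17) depends continuously on the frequencies in the uniform norm. An error bound below $(\psi_1-\psi_0)/2$ would thus give a test whose error probabilities add to at most $2\beta+o(1)$, a contradiction. □

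In these models the quantiles vary smoothly with $\theta$, and only on a compact set of levels. So $\psi=\vartheta'(0)$ whenever $\vartheta(0)$ is finite. Theorems 1–3 and Lemma 1 give the main result.

**Corollary 1** *Assume (5) and $L\ge L_0$. Let $\varepsilon^2=\log(1/\beta)/n$, and suppose that $N\le3\log(1/\beta)$, which holds for every distortion if $\beta\le1/n$.*

*(a) With GLR data, and also with full access, the minimax error over $\mathcal P_p$ is $\asymp\Omega_p(\varepsilon)$.*

*(b) With LR data, and also with parameter access, it is $\asymp\Omega_2(\varepsilon)$.*

*Without the condition on $N$, the upper and lower bounds differ by a factor $\lesssim\sqrt{1+N/\log(1/\beta)}$.*

## 3. Application to Classes of Distortion Functions

From here on we assume $L\ge L_0$. Suppose first that $\mu$ is carried by $[u_0,1-u_0]$, as in the truncated setting of Glynn et al. (2021). Only finitely many bands have mass, so $N$ is bounded and $\Omega_r(\varepsilon)\asymp\sum_IK_{I,r}(\varepsilon)$ for $\varepsilon\le1$. The increments of $w$ are sums of nonnegative contributions from these bands. Lemma 1 therefore identifies $\Omega_p(\varepsilon)$, up to constants, with $\|w(\cdot+\varepsilon)-w\|_q$, where $w$ is extended by 0 and 1.

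Next, as $\delta\downarrow0$, the ratio $K_{I,r}(\delta)/\delta$ increases to the supremum of $\int\zeta\,d\nu_I$ over all $\zeta$ with $\zeta'\in L^p$ and $\|\zeta\|_r\le1$. This supremum is finite if $r=\infty$. For $r<\infty$, it is finite exactly when $\nu_I$ has a density in $L^{r/(r-1)}$. We have proved the following.

**Proposition 1** *Let $\mu$ be carried by $[u_0,1-u_0]$, and fix $\beta$. Constants may also depend on $u_0$, $\beta$ and the envelopes.*

*(a) With GLR data or full access, the minimax error is $\asymp\|w(\cdot+n^{-1/2})-w\|_q$. It is $O(n^{-1/2})$ if and only if $p=\infty$ or $\mu$ has a density in $L^q$.*

*(b) With LR data or parameter access, the minimax error is $\asymp\sum_IK_{I,2}(n^{-1/2})$. It is $O(n^{-1/2})$ if and only if $\mu$ has a density in $L^2$.*

The obstruction in (b) does not come from rough models. In construction (iii) we may take $\zeta=\delta\zeta_0$ with $\zeta_0$ fixed and smooth. The density of Model 1 then converges to that of Model 0 with all its derivatives. If $\mu$ has no $L^2$ density, $\Delta/\delta$ can still be made arbitrarily large with $\|\zeta_0\|_2\le1$.

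We turn to cases where the density weight does not help. If $p=2$, the two moduli coincide by definition. If $w$ is concave, so that the risk measure is coherent, then $\mu$ has a nondecreasing density. On a band $I$, that density is at most $\mu(I')/|I'|$, where $I'$ is the next band to the right. Hence

$$K_{I,2}(\delta)\le2\delta\mu(I')\le2K_{I',p}(\delta).$$

Neighboring bands have comparable lengths and envelopes, so we obtain the following, with no truncation.

**Proposition 2** *Assume (5). If $p=2$ or $w$ is concave, then $\Omega_2\asymp\Omega_p$ and $S_2\asymp S_p$. Under the conditions of Corollary 1, LR data then achieve the same order of minimax error as full access.*

## 4. Finite-Sample Confidence Intervals

When $p=2$, the density weight does not improve the worst case. It does allow a confidence interval to shorten when the model is better than the worst case.

Let $\mu$ be carried by $[u_0,1-u_0]$, and fix $\beta$. Let $k$ be the least power of two above $12+6\log(2N/\beta)$. Take $n$ large enough that $k$ is a level of every band with positive mass and $e^{-n}\le\beta/2$. For $u\in I_j$, let $M^-(u)$ and $M^+(u)$ be the minimum and maximum of

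$$-\hat G_A^{jk}(U_{(i)})\big/\hat G_B^{jk}(U_{(i)})\quad\text{over}\quad|i-mu|\le C_1m_j\delta_{jk},$$

decreased and increased, respectively, by $C\ell_j\delta_{jk}$ for a sufficiently large constant $C$. Treat the upper bands by reflection, and put

$$R_n=\Big[\int M^-\,d\mu,\ \int M^+\,d\mu\Big].$$

**Proposition 3** *In this setting, with constants as in Proposition 1:*

*(a) In every model of $\mathcal P_2$, there is an event of probability at least $1-\beta$ on which $\psi\in R_n$. If the model lies in $\mathcal P_p$, then on this event the length of $R_n$ is $\lesssim\|w(\cdot+n^{-1/2})-w\|_q$.*

*(b) Suppose an interval based on parameter access has coverage at least $1-\beta$ throughout $\mathcal P_2$. Then in some model of $\mathcal P_\infty$, its length is $\gtrsim\|w(\cdot+n^{-1/2})-w\|_2$ with probability at least $1/2$.*

*Proof.* By Lemma 2 applied to single bands, level $k$ is good for all bands with mass, except with probability $\beta/2$. On this event, the rank $i=m\hat G_1^{jk}(u)$ lies in the stated range, and $\hat G_X^{jk}(U_{(i)})=\hat G_X^{jk}(u)$. Then (10) gives $M^-(u)\le M(u)\le M^+(u)$. By (10) and (11), $M^+-M^-\lesssim D_{jk}$. Integrating as in (13) proves (a).

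For (b), use constructions (i) and (iii) with $p=2$. In both, Model 0 lies in $\mathcal P_\infty$. For small $c$, (19) and Pinsker's inequality make the two data distributions differ by at most $1/4$ in total variation. Under Model 0, the interval then contains both $\psi_0$ and $\psi_1$ with probability at least $1-2\beta-1/4\ge1/2$. □

For VaR, the two lengths in models of $\mathcal P_\infty$ have orders $n^{-1/2}$ and $n^{-1/4}$.

## 5. Applications

In this section $\beta$ is fixed unless stated otherwise, and constants may depend on the example.

### 5.1. Value-at-Risk and Other Irregular Distortions

For a unit point mass, $\omega_I(\delta)=\delta^{1/q}$. Every $\zeta$ that is feasible for $K_{I,2}(\delta)$ satisfies $|\zeta|\le\delta h^{-1/2}+h^{1/q}$ for all $h\in(0,1]$. Taking $h=\delta^{2q/(q+2)}$, and testing with a tent function of that width, gives $K_{I,2}(\delta)\asymp\delta^{2/(q+2)}$. This proves the VaR entries in the table of Section 1.

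The rate $n^{-1/4}$ for $p=2$ is consistent with the central limit theorem of Glynn et al. (2021), which concerns one model with continuously differentiable distribution sensitivities. Our result shows that second moments of the weights cannot make the canonical rate uniform, whichever estimator is used.

The separation also occurs for continuous distortions. Suppose $\mu$ has compact support in $(0,1)$ and a density comparable to $|u-\alpha|^{\gamma-1}$ near $\alpha$ and bounded elsewhere. If $1/p<\gamma\le1/2$, Proposition 1 shows that GLR data give the canonical rate and parameter access does not.

### 5.2. An Asset without Exit Boundaries

Consider $Z=\exp(\Upsilon_1+(1+\theta)\Upsilon_2)$ with independent standard normal inputs. This is the first example of Glynn et al. (2021) with its boundaries removed. The weights are $A=\Upsilon_1\Upsilon_2$ and $B=-(1+\Upsilon_1)/Z$.

Put $t(u)=-\log(u(1-u))$. Given $U=u$, the inputs are Gaussian with bounded variances and means of order at most $\sqrt{t(u)}$. Also $f(Q(u))\asymp u(1-u)\sqrt{t(u)}/Q(u)$. So the model lies in $\mathcal P_2$, for some $L$, with $a=t$ and $b=\sqrt t/Q$.

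Here $M=\frac12Q\log Q$ satisfies (7) with $p=\infty$. By the remark after Theorem 1, $\hat\psi_n$ has root mean square error $O(n^{-1/2})$ for every distortion, continuous or not, with

$$\int Q(u)\sqrt{\frac{t(u)}{u(1-u)}}\;\mu(du)<\infty.$$

### 5.3. Heavy Tails

Take $a=1$ and $b(u)=(1-u)^\xi$ with $\xi\ge0$. For $\xi>0$, this describes a scale parameter of a loss with Pareto index $1/\xi$. On the upper bands, $\ell_I\asymp|I|^{-\xi}$.

The lower bound $\Omega_r(n^{-1/2})$ is at least each single term of $S_r(n)$. It is also at least the sum of the terms with $|I|\le1/(4n)$. Whenever one of these is comparable to $S_r(n)$, Theorems 1–3 show that the minimax error is $\asymp S_r(n)$.

*Power distortions.* Let $w(x)=x^\gamma$ with $\xi<\gamma\le1$. Then $K_{I,r}(\delta)\asymp\delta\mu(I)$ for both values of $r$. The terms of $S_r(n)$ decay geometrically away from the largest, unless $\gamma-\xi=1/2$. Apart from that case, the minimax error has order $n^{-\min\{\gamma-\xi,\,1/2\}}$. CVaR behaves like $\gamma=1$. In the critical case, the Cauchy–Schwarz inequality and an equal allocation across bands give $\Omega_r(\varepsilon)\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$. This is the exact order when $\beta\le1/n$.

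*A ladder of VaR levels.* Let $\mu$ put one atom, of mass proportional to $|I|^\gamma$, in each upper band, with $\gamma>\xi$. The terms of $S_r(n)$ have order $|I|^{\gamma-\xi}\min\{1,(n|I|)^{-s}\}$, where $s=1/(2q)$ with the density weight and $s=1/(q+2)$ without it. The minimax error has order $n^{-\min\{\gamma-\xi,\,s\}}$, provided $\gamma-\xi\ne s$.

*Prelec's distortion.* Let $\xi=0$ and $w(x)=\exp(-(\log(1/x))^\gamma)$ with $0<\gamma<1$ (Prelec 1998). Again $K_{I,r}(\delta)\asymp\delta\mu(I)$. Since $w$ varies slowly at 0, $S_r(n)\asymp w(1/n)$, and the bands with $|I|\le1/(4n)$ already contribute this much. The minimax error therefore has order $\exp(-(\log n)^\gamma)$, which decays more slowly than any power of $n$, even with full access.

## 6. Conclusion

Over the classes $\mathcal P_p$, the difficulty of computing the sensitivity of a distortion risk measure is governed by a modulus of continuity of its distortion function. In the range of Corollary 1, one modified GLR estimator attains this limit for all distortions and all $p$. The effect of the density weight is to replace an $L^2$ constraint in the modulus by an $L^p$ constraint. This improves the rate for VaR when $p>2$, and leaves it unchanged for coherent risk measures.

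Three limitations remain. At a fixed confidence level, the bounds may differ by a factor of order $\sqrt{\log n}$ when many tail bands contribute comparably. The estimators require known envelopes, and the theory excludes outputs with atoms. Finally, the lower bounds allow arbitrary dependence on the seed, so simulators that are smooth in all their inputs may admit faster methods.
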